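# On fixed effects quantile regression under unrestricted feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for panel quantile regression with fixed effects currently relies on stationarity and weak dependence over time. We remove both requirements. The regression quantile is assumed to be correct given the individual's past, while the regressors and the error distribution may respond to that past arbitrarily. We retain independence across individuals, bounded regressors that vary between periods, and conditional densities that are Hölder smooth of order $s$ and bounded away from zero at the quantile. In this model the usual fixed effects estimator and its half-panel jackknife can have an asymptotic bias of order $T^{-1/2}$, so they can fail for every rate at which $n\to\infty$. We construct a recursion that removes the individual effect from a smoothed quantile score, up to a negligible error. Suitably tuned, the resulting estimator is $\sqrt{nT}$-consistent and asymptotically normal without bias whenever $n=o(T^s(\log T)^{s+1})$. We also show that the largest identified set for the slope has diameter of exact order $(T\log T)^{-(s+1)/2}$. This determines the minimax rate for every relative growth of $n$ and $T$, and shows that no estimator can weaken the growth condition.

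## 1 Introduction

Panel data often display feedback: past outcomes affect later regressors, and past shocks affect later risk. In linear mean regression, forward orthogonal deviations remove the individual effect whatever the feedback and heteroskedasticity (Arellano and Bover, 1995). Exact analogues exist in some nonlinear models (Chamberlain, 1992; Bonhomme, Dano and Graham, 2025). Elsewhere the effects are estimated, which creates the incidental parameter problem of Neyman and Scott (1948). Inference then lets the numbers of individuals $n$ and of periods $T$ grow together, typically under stationarity and mixing (Hahn and Kuersteiner, 2011; Dhaene and Jochmans, 2015).

Quantile regression (QR) with fixed effects has followed the second route. For the fixed effects (FE-QR) estimator of Koenker (2004), Kato, Galvao and Montes-Rojas (2012) proved unbiased asymptotic normality when $n^2(\log n)^3/T\to0$. Galvao, Gu and Volgushev (2020), henceforth GGV, weakened this to $n(\log T)^2/T\to0$ for independent observations and to $n(\log T)^4/T\to0$ for stationary, geometrically mixing ones. Galvao and Kato (2016) corrected the bias of a smoothed estimator when $n$ and $T$ are comparable. Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) found the bias of the unsmoothed estimator and reached $n=o(T^3)$ for i.i.d. periods and smooth densities. Under serial dependence, Chiang and Wu require stationarity, decaying dependence and bounded $n/T$. For fixed $T$ the slope is in general only partially identified (Rosen, 2012; Khan and Tamer, 2026).

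GGV asked whether the conditions on $n$ and $T$ in this literature are needed, or only reflect the available proofs. The same question applies to their conditions on the time series, which have no counterpart in the linear model. What can be learned from the dynamic quantile restriction when neither stationarity nor mixing is imposed?

We answer this for independent individuals, bounded regressors that vary between periods, and conditional densities that are $s$-Hölder and bounded away from zero at the quantile. Put
$$\kappa_T=(T\log T)^{-(s+1)/2}.$$

1. A new estimator is asymptotically normal without bias, with consistent standard errors, whenever $\sqrt{nT}\,\kappa_T\to0$. In stationary ergodic panels it can be tuned to have the asymptotic variance of FE-QR.
2. The largest identified set for the slope has diameter of exact order $\kappa_T$, and the minimax rate is $(nT)^{-1/2}+\kappa_T$. The growth condition therefore says exactly that the identified set is small relative to the sampling error.
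3. FE-QR and its half-panel jackknife can have an error of exact order $T^{-1/2}$, even with Gaussian shocks and a deterministic regressor.

Under the smoothness assumed by GGV, $s=1$ and the condition reads $n=o(T(\log T)^2)$. With infinitely smooth densities, $n$ may be any power of $T$.

The estimator does not correct an expansion of the bias, since without stationarity the bias has no fixed form. Instead we build a sum of scores that is nearly a martingale at the true individual effect and nearly constant as a function of that effect. Bonhomme, Dano and Graham (2025) show that a martingale representation of this kind characterizes exact feedback-robust moments in likelihood models. Weights chosen recursively to cancel a bias appear in the linear online debiasing method of Deshpande et al. (2018). Bonhomme, Jochmans, Newey and Weidner (2026) obtain insensitivity of any finite order in moment models by combining separate observations. What is new here is a recursion on analytic functions of the effect, which contracts although the densities are unknown and depend on the whole history.

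We also use smoothed quantile scores (Horowitz, 1998) and flat-top kernels (Politis and Romano, 1999). The logarithmic gain and the comparison of two priors are related to Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Lee and Kennedy (2026). Our lower bound uses feedback to make the two laws of the data exactly equal.

Section 2 presents the model and estimators, Section 3 the theory, and Section 4 the failure of FE-QR. Section 5 concludes. The proofs are in the Appendix.

## 2 The model and estimators

### 2.1 The model

We observe $(Y_{it},X_{it})\in\mathbb R\times\mathbb R^p$ for $i\le n$ and $t\le T$. Each individual has a filtration $(\mathcal F_{it})_{t=0}^T$. The effect $\alpha_i$ is $\mathcal F_{i0}$-measurable, $X_{it}$ is $\mathcal F_{i,t-1}$-measurable and $Y_{it}$ is $\mathcal F_{it}$-measurable. For a fixed $\tau\in(0,1)$,
$$Y_{it}=\alpha_i+X_{it}^\top\beta_0+U_{it},\qquad \mathbb P(U_{it}\le0\mid\mathcal F_{i,t-1})=\tau.\tag{1}$$
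Thus $\mathcal F_{i,t-1}$ contains the effect, the past and the current regressors, and may contain latent variables as well.

The model covers lagged outcomes, adaptively assigned treatments and permanent changes in volatility. It contains the independent case of GGV. It does not contain their mixing case, in which the quantile restriction conditions on the current regressors only.

### 2.2 The estimators

With $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$, the FE-QR estimator $\widehat\beta_{FE}$ minimizes $\sum_{i,t}\rho_\tau(Y_{it}-a_i-X_{it}^\top b)$ jointly with $a_1,\dots,a_n$.

To define the new estimator, fix an even $C^\infty$ function $\chi$ that is supported in $[-1,1]$ and equals one near zero. Let $k(z)=(2\pi)^{-1}\int\chi(\xi)e^{\mathrm i\xi z}d\xi$, and let $K$ be the primitive of $k$ with $K(-\infty)=0$. Both functions are entire. Given an integer $m$ and a number $\lambda$, put
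$$\eta=\frac{\lambda\log T}{m},\qquad r=\lambda\sqrt{\frac{\log T}{m}},\qquad \omega=\frac{\sqrt{m\log T}}{\lambda^2},\qquad \delta=\frac r{64M},$$
where $M$ bounds the regressors.

**Step 1.** Compute FE-QR estimates $(\widetilde\alpha_i,\widetilde\beta)$ from periods $1,\dots,m$.

**Step 2.** For $t>m$, define $X_{it}^\circ=X_{it}\mathbf 1\{t\le T-m\}$ and
$$\psi_{it}(z,b)=K\big(\omega(\widetilde\alpha_i+z+X_{it}^\top b-Y_{it})\big)-\tau .$$
Starting from $R_{im}\equiv0$, compute for $t=m+1,\dots,T$
$$w_{it}(z,b)=X^\circ_{it}-\eta\,\frac{R_{i,t-1}(z,b)-R_{i,t-1}(0,b)}{z},\qquad R_{it}=R_{i,t-1}+w_{it}\psi_{it}.\tag{2}$$
Set $\Psi_i(b)=R_{iT}(0,b)$ and $\Psi=(nT)^{-1}\sum_i\Psi_i$.

**Step 3.** Let $\widehat\beta$ minimize $|\Psi(b)|$ over $\{b\in\mathbb R^p:|b-\widetilde\beta|\le2\delta\}$. With $\widehat\Gamma=\nabla\Psi(\widehat\beta)$, estimate its asymptotic covariance by
$$\widehat\Sigma=\widehat\Gamma^{-1}\Big\{\frac1{nT}\sum_i\Psi_i(\widehat\beta)\Psi_i(\widehat\beta)^\top\Big\}\widehat\Gamma^{-\top}.$$

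The functions in (2) are entire in $(z,b)$. The $j$th Taylor coefficient of $R_{it}$ in $z$ involves coefficients of $R_{i,t-1}$ only up to order $j+1$. Hence $\Psi_i(b)$ is computed exactly by updating at most $T$ coefficients.

## 3 Asymptotic theory

### 3.1 Basic assumptions

We write $|\cdot|$ for the Euclidean or operator norm, and $\Delta X_{it}=X_{it}-X_{i,t-1}$. Fix $s>0$ and positive constants $M,c_X,f_{\min},f_{\max}$.

- **(A0)** Model (1) holds, and $\mathcal F_{1T},\dots,\mathcal F_{nT}$ are independent.
- **(A1)** $|X_{it}|\le M$, and $n^{-1}\sum_i\mathbb E[\Delta X_{it}\Delta X_{it}^\top]\succeq c_XI_p$ for $2\le t\le T$.
- **(A2)** Given $\mathcal F_{i,t-1}$, $U_{it}$ has a density $f_{it}(\cdot)$ on $\mathbb R$. This density and its first $\lceil s\rceil-1$ derivatives are bounded by $f_{\max}$. The derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s+1-\lceil s\rceil$ and constant $f_{\max}$.
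- **(A3)** $f_{it}:=f_{it}(0)\ge f_{\min}$.

Condition (A1) is the usual rank condition for first differences, and is needed only on average across individuals. It excludes regressors whose changes are negligible, and it admits a lagged outcome only if that outcome is bounded. Conditions (A2) and (A3) restrict each density as a function of the error. They do not restrict how it depends on time, the regressors or the past.

All limits are taken as $n,T\to\infty$ along arbitrary sequences of models with the same constants. The results are therefore uniform over such models. The tuning parameters satisfy

- **(T)** $T^{2/3}\le m\le T/4$ and $\lambda_0\le\lambda\le\log T$,

where $\lambda_0$ is a sufficiently large constant depending only on $p,\tau,s,\chi$ and the constants above.

### 3.2 Unbiased asymptotic normality

The limit involves regressors that are recursively demeaned with density weights. Put $\bar g_{im}=0$ and, for $t>m$,
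$$\bar w_{it}=X_{it}^\circ-\bar g_{i,t-1},\qquad \bar g_{it}=\bar g_{i,t-1}+\eta f_{it}\bar w_{it}.\tag{3}$$
Define
$$\Gamma_n=\frac1{nT}\sum_{i}\sum_{t>m}\mathbb E[f_{it}\bar w_{it}X_{it}^\top],\qquad L_n=\frac1{nT}\sum_{i}\sum_{t>m}\mathbb E[\bar w_{it}\bar w_{it}^\top],$$
and $\Sigma_n=\tau(1-\tau)\Gamma_n^{-1}L_n\Gamma_n^{-\top}$.

**Theorem 1.** *Assume (A0)–(A3), (T) and $n\le T^{s+1}$. Then the eigenvalues of $\Sigma_n$ are eventually bounded away from zero and infinity, and*
$$\widehat\beta-\beta_0=\Gamma_n^{-1}\frac1{nT}\sum_i\sum_{t>m}\bar w_{it}(\tau-\mathbf 1\{U_{it}\le0\})+o_P\big((nT)^{-1/2}\big)+O_P(\omega^{-s-1}).\tag{4}$$
*If also $\sqrt{nT}\,\omega^{-s-1}\to0$, then*
$$\sqrt{nT}\,\Sigma_n^{-1/2}(\widehat\beta-\beta_0)\xrightarrow{\mathcal D}\mathcal N(0,I_p),\qquad \widehat\Sigma-\Sigma_n=o_P(1).$$

Whenever $n=o(T^s(\log T)^{s+1})$, the last condition holds for $m=\lfloor T/\lambda\rfloor$ and $\lambda\to\infty$ slowly enough. The particular choice $\lambda=\log\log T$ covers $n=O(T^s)$ and requires no knowledge of $s$, $c_X$, $f_{\min}$ or $f_{\max}$.

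In stationary ergodic panels this robustness has no first-order cost.

**Lemma 1.** *Assume (A0)–(A3), (T) and $m=o(T)$. Suppose that each process $(X_{it},f_{it})_t$ is strictly stationary, and put $g_i=\mathbb E[f_{i1}X_{i1}]/\mathbb E[f_{i1}]$. Suppose also that $\mathbb E|\ell^{-1}\sum_{t\le\ell}f_{it}(X_{it}-g_i)|\le\epsilon_\ell$ for a fixed sequence $\epsilon_\ell\to0$. Then*
$$\Gamma_n=\frac1n\sum_i\mathbb E[f_{i1}(X_{i1}-g_i)X_{i1}^\top]+o(1),\qquad L_n=\frac1n\sum_i\mathbb E[(X_{i1}-g_i)(X_{i1}-g_i)^\top]+o(1).$$

These are the matrices in the limit law of FE-QR in Theorem 1 of GGV.

**Remark 1 (Intuition for the proof).** Let $z_i=\alpha_i-\widetilde\alpha_i$. At $(z,b)=(z_i,\beta_0)$, the sum $R_{iT}$ is a martingale up to smoothing bias, because its weights are predictable. This value cannot be computed, since $z_i$ is unknown. The second term of $w_{it}$ measures how much the running sum depends on $z$ and pushes against that dependence. During the last $m$ periods no new regressors enter, and the dependence decays geometrically. The computable value $R_{iT}(0,\beta_0)$ is then almost equal to the martingale.

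For a linear score, (2) reduces to recursive demeaning, which is the adjoint of taking forward deviations. For the quantile score, the recursion contracts in mean square on the disc $|z|\le r$, provided that $e^{\omega r}$ is at most a small power of $T$. With $r$ of order $\sqrt{\log T/T}$, this permits $\omega$ of order $\sqrt{T\log T}$, and the smoothing bias $\omega^{-s-1}$ is then of order $\kappa_T$.

### 3.3 Identification and optimality

Let $P$ be a law of $(Y_t,X_t)_{t\le T}$ for one individual. The identified set $\mathcal B_T(P)$ consists of the slopes of all models that generate $P$ and satisfy (A0)–(A3) with $n=1$.

Lower bounds require a class that is not too narrow, so we assume

- **(C)** $M\ge\sqrt p$, $c_X\le1/2$, $f_{\min}\le f_*$ and $f_{\max}\ge f^*$,

where $f_*,f^*>0$ depend only on $(s,\tau)$ and are fixed in the proof.

**Theorem 2.** *Under (C) there are $c,C>0$ such that, for all large $T$,*
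$$c\,\kappa_T\le\sup_P\operatorname{diam}\mathcal B_T(P)\le C\kappa_T.$$
*The lower bound holds at a law $P$ generated by observations that are i.i.d. over time given the effect, with randomly assigned binary regressors.*

For $n>T^{s+1}$, we define $\widehat\beta$ by applying the procedure to a random subsample of $\lfloor T^{s+1}\rfloor$ individuals.

**Theorem 3.** *Consider the models satisfying (A0)–(A3), assume (C), and let $n,T\to\infty$ at arbitrary relative rates.*

*(i) With $m=\lfloor T/4\rfloor$ and $\lambda$ a sufficiently large constant, $\widehat\beta-\beta_0=O_P((nT)^{-1/2}+\kappa_T)$.*

*(ii) There is $c>0$ such that, for large $T$, every estimator $\check\beta$ satisfies*
$$\sup\,\mathbb P\big(|\check\beta-\beta_0|\ge c\{(nT)^{-1/2}+\kappa_T\}\big)\ge1/3,$$
*where the supremum is over these models.*

*(iii) Call $\check\beta$ unbiased asymptotically normal if, along every sequence of these models, the bounded Lipschitz distance between the law of $\sqrt{nT}(\check\beta-\beta_0)$ and some centered normal law with bounded covariance tends to zero. Such an estimator exists if and only if $n=o(T^s(\log T)^{s+1})$.*

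**Remark 2 (Intuition for the lower bound).** Place the effects on one of two interlaced lattices of spacing $h$. Let the regressor shift the outcome by a ripple of period $h$ and height of order $h^{s+1}$, which is compatible with (A2). The ripple vanishes on one lattice and peaks on the other, so the two lattices imply different slopes. For $h$ of order $(T\log T)^{-1/2}$, they generate predictive distributions that differ by a high negative power of $T$. Feedback absorbs this difference exactly, one period at a time.

## 4 Failure of the standard estimator

Let $\tau=1/2$, $\alpha_i=\beta_0=0$ and $X_{it}=\mathbf 1\{t\text{ odd}\}$, with $T$ a multiple of four. Let $U_{it}=\sigma_{it}V_{it}$, where the $V_{it}$ are i.i.d. standard normal. Set $\sigma_{it}=2$ if $t>T/2$, $X_{it}=1$, and most of $V_{i1},\dots,V_{i,T/2}$ are negative. Otherwise set $\sigma_{it}=1$. A bad early history thus raises the later risk under treatment.

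Conditions (A0)–(A3) hold for every $s$. The half-panel jackknife is $\widehat\beta_J=2\widehat\beta_{FE}-(\widehat\beta^{(1)}+\widehat\beta^{(2)})/2$, where $\widehat\beta^{(j)}$ is FE-QR on the $j$th half of the periods.

**Proposition 1.** *In this model, whenever $n,T\to\infty$,*
$$\sqrt T(\widehat\beta_{FE}-\beta_0)\xrightarrow{P}-\frac{\sqrt2}{13},\qquad \sqrt T(\widehat\beta_J-\beta_0)\xrightarrow{P}-\frac{2\sqrt2}{13}.$$

Neither estimator is $\sqrt{nT}$-consistent here, however slowly $n$ grows. The within estimator of the mean regression is exactly unbiased in the same design, and Theorem 1 gives a centered limit for $n$ up to any power of $T$.

## 5 Conclusion

Under the dynamic quantile restriction and conditions (A0)–(A3), inference on the slope requires neither stationarity nor mixing. The individual effects can be removed from the score up to an error of order $(T\log T)^{-(s+1)/2}$. The worst-case identified set has the same order, so the remaining condition on $n$ and $T$ is imposed by identification.

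Our results are asymptotic, and we have not studied the choice of $(m,\lambda)$ or the behaviour of the estimator in finite samples. Endogenous regressors, censoring and cross-sectional dependence are left open.

## A Appendix

Constants $c,C$ do not depend on $n,T,i,t,m$ or $\lambda$, and inequalities are asserted for large $T$. Put $\sigma=\min(s,1)$ and $\varepsilon=T^{-\sigma/16}$. We take $\lambda_0\ge32/\sigma$ and enlarge it finitely many times below. By (T),
$$T^{-1/2}\le r\le T^{-1/4},\quad \eta=r^2/\lambda,\quad m\eta=\lambda\log T,\quad r^{-1}\le\omega\le T,\quad e^{2\omega r}\le T^{\sigma/16}.\tag{5}$$
Let $\mathcal F_t=\bigvee_i\mathcal F_{it}$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_{t-1}$, the variables $U_{1t},\dots,U_{nt}$ are independent with densities $f_{it}(\cdot)$. Write $\psi^0_{it}=\mathbf 1\{U_{it}\le0\}-\tau$.

### A.1 Technical results used in the proof of Theorem 1

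The conditions of Theorem 1 are in force in this subsection.

**Lemma 2.** *Let $\phi(v)=K(\omega(v-U_{it}))-\tau$. For complex $v$ with $|v|\le2r$,*
$$|\mathbb E_{t-1}\phi(0)|\le C\omega^{-s-1},\qquad |\mathbb E_{t-1}\phi(v)-f_{it}v|\le C\varepsilon r,\qquad \mathbb E_{t-1}|\phi(v)-\psi_{it}^0|^2\le C\varepsilon^2.$$

*Proof.* Integration by parts gives $|k(x+\mathrm iy)|\le C_Ne^{|y|}(1+|x|)^{-N}$ for every $N$. On the real line, $k$ integrates to one and its higher moments vanish. Shifting contours therefore gives
$$\int\omega k(\omega(v-u))Q(u)\,du=Q(v)$$
for every polynomial $Q$, and
$$|K(x+\mathrm iy)-\mathbf 1\{x\ge0\}|\le Ce^{|y|}(1+|x|)^{-1}.$$

Let $F$ be the conditional distribution function of $U_{it}$. By Fubini's theorem,
$$\mathbb E_{t-1}\phi(v)=\int\omega k(\omega(v-u))\{F(u)-\tau\}\,du.$$
The function $F-\tau$ differs by at most $C|u|^{s+1}$ from a polynomial vanishing at zero, which proves the first bound. It differs from $f_{it}u$ by at most $C|u|^{1+\sigma}$, so the second quantity is at most $Ce^{2\omega r}r^{1+\sigma}$. Finally,
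$$|\phi(v)-\psi^0_{it}|\le Ce^{2\omega r}(1+\omega|\operatorname{Re}v-U_{it}|)^{-1}+\mathbf 1\{|U_{it}|\le2r\}.$$
Since the density is bounded, the third quantity is at most $Ce^{4\omega r}r$. Now apply (5). ∎

**Lemma 3.** *The event $\mathcal E=\{|\widetilde\beta-\beta_0|\le\delta,\ \max_i|\widetilde\alpha_i-\alpha_i|\le r/8\}\in\mathcal F_m$ has probability tending to one.*

*Proof.* For $|a|\le r/8$ and $|v|\le\delta$, let $h_{it}=a+X_{it}^\top v$ and
$$G_i(a,v)=\sum_{t\le m}\{\rho_\tau(U_{it}-h_{it})-\rho_\tau(U_{it})\}.$$
Each summand is bounded by $r$ and has conditional mean $f_{it}h_{it}^2/2+O(r^{2+\sigma})$.

Fix $\epsilon>0$. By Azuma's inequality, the centered sum exceeds $\epsilon mr^2/2$ in absolute value with probability at most $2T^{-\epsilon^2\lambda^2/32}$. It is $Cm$-Lipschitz in $(a,v)$, and a net of mesh $r^3$ has at most $CT^{p+1}$ points. Since $n\le T^{s+1}$, a union bound shows that for $\lambda_0$ large, with probability tending to one,
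$$\Big|G_i(a,v)-\tfrac12\sum_{t\le m}f_{it}h_{it}^2\Big|\le\epsilon mr^2\quad\text{for all }i,a,v.$$

We have $|X_{it}^\top v|\le r/64$. For small $\epsilon$ it follows that $G_i(\pm r/8,v)>G_i(0,v)$. By convexity, all minimizers of $G_i(\cdot,v)$ lie in $[-r/8,r/8]$.

Next, $\sum_{t\le m}h_{it}^2\ge\frac14\sum_{t=2}^m(v^\top\Delta X_{it})^2$. By (A0), (A1) and the law of large numbers,
$$\sum_i\sum_{t=2}^m\Delta X_{it}\Delta X_{it}^\top\succeq \tfrac12nmc_XI_p$$
with probability tending to one. For small $\epsilon$, the convex function $v\mapsto\sum_i\min_aG_i(a,v)$ is then positive on $|v|=\delta$. It is nonpositive at zero, so its minimizers satisfy $|v|<\delta$. ∎

Put $z_i=\alpha_i-\widetilde\alpha_i$, $\mathbb B=\{b\in\mathbb C^p:|b-\beta_0|\le8\delta\}$ and $|W|_*=(\mathbb E[|W|^2\mathbf 1_{\mathcal E}])^{1/2}$. Since $\eta f_{it}\le1$, (3) gives $|\bar g_{it}|\le M$ and $|\bar w_{it}|\le2M$. The next lemma is the central step.

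**Lemma 4.** *Uniformly in $i$, $t>m$ and $b\in\mathbb B$,*
$$|w_{it}(z_i,b)-\bar w_{it}|_*\le C\varepsilon,\qquad |R_{iT}(z_i,b)-R_{iT}(0,b)|_*\le CT^{-s}.$$

*Proof.* Work on $\mathcal E$, and suppress $i$ and $b$ where possible. For $\mathbb C^p$-valued entire functions $u(z)=\sum_ju_jz^j$, use the Hardy norm
$$\|u\|^2=\sum_j|u_j|^2r^{2j}=\frac1{2\pi}\int_0^{2\pi}|u(re^{\mathrm i\vartheta})|^2d\vartheta .$$
Let $\mathsf Su(z)=\{u(z)-u(0)\}/z$. Then $\mathsf S(zu)=u$ and $\|\mathsf Su\|\le\|u\|/r$. Also, $|u(z)|\le2\|u\|$ for $|z|\le r/2$.

Define $\mathsf A_tu=\mathsf S(u\psi_t)$ and $g_t=\eta\mathsf SR_t$. Recursion (2) becomes
$$w_t=X_t^\circ-g_{t-1},\qquad g_t=g_{t-1}+\eta\mathsf A_tw_t,\qquad g_m=0.$$

In the notation of Lemma 2, $\psi_t(z)=\phi(z+d_t)$, where $d_t=X_t^\top(b-\beta_0)-z_i$ is predictable and $|d_t|\le r/4$. Hence, on $|z|\le r$,
$$\mathbb E_{t-1}\psi_t(z)=f_t\,(z+d_t)+e_t(z),\qquad |e_t(z)|\le C\varepsilon r,\qquad \mathbb E_{t-1}|\psi_t(z)-\psi_t^0|^2\le C\varepsilon^2.$$
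For $\mathcal F_{t-1}$-measurable $u$, it follows that
$$\|\mathbb E_{t-1}\mathsf A_tu-f_tu\|=\|\mathsf S\{u(f_td_t+e_t)\}\|\le(f_t/4+C\varepsilon)\|u\|\le\tfrac12f_t\|u\|$$
and $\mathbb E_{t-1}\|\mathsf A_tu\|^2\le Cr^{-2}\|u\|^2$. Expand the square and use $\eta/r^2=1/\lambda$. For $\lambda_0$ large,
$$\mathbb E_{t-1}\|u-\eta\mathsf A_tu\|^2\le(1-\eta f_t+C\eta/\lambda)\|u\|^2\le(1-\eta f_{\min}/2)\|u\|^2.\tag{6}$$

Now let $u_t=g_t-\bar g_t$, so that $u_m=0$ and $w_t=\bar w_t-u_{t-1}$. Subtracting (3) gives
$$u_t=u_{t-1}-\eta\mathsf A_tu_{t-1}+\eta\zeta_t,\qquad \zeta_t=\bar w_t(\mathsf S\psi_t-f_t).$$
Because $\mathsf S$ annihilates constants, $\mathbb E_{t-1}\zeta_t=\bar w_t\mathsf Se_t$ and $\mathsf S\psi_t=\mathsf S(\psi_t-\psi_t^0)$. Using $r\le\varepsilon$, we obtain
$$\|\mathbb E_{t-1}\zeta_t\|\le C\varepsilon,\qquad \mathbb E_{t-1}\|\zeta_t\|^2\le C\varepsilon^2r^{-2}.$$
By (6), the Cauchy–Schwarz inequality and $\eta\le r^2$,
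$$\begin{aligned}\mathbb E_{t-1}\|u_t\|^2&\le(1-\eta f_{\min}/2)\|u_{t-1}\|^2+C\eta\varepsilon\|u_{t-1}\|+C\eta\varepsilon^2\\&\le(1-\eta f_{\min}/4)\|u_{t-1}\|^2+C\eta\varepsilon^2.\end{aligned}$$
Iteration gives $\mathbb E[\|u_t\|^2\mathbf 1_{\mathcal E}]\le C\varepsilon^2$. Since $|z_i|\le r/8$, the first claim follows.

For $t>T-m$ we have $g_t=g_{t-1}-\eta\mathsf A_tg_{t-1}$. Thus (6) yields
$$\mathbb E[\|g_T\|^2\mathbf 1_{\mathcal E}]\le Ce^{-m\eta f_{\min}/2}=CT^{-\lambda f_{\min}/2}.$$
Finally, $R_T(z_i)-R_T(0)=z_ig_T(z_i)/\eta$ and $r/\eta\le T^{1/2}$. The second claim follows once $\lambda_0f_{\min}\ge4(s+1)$. ∎

**Lemma 5.** *$\Gamma_n$ and $L_n$ are bounded, and $v^\top\Gamma_nv\ge c$ and $v^\top L_nv\ge c$ for all unit vectors $v$.*

*Proof.* Boundedness is immediate. For $m+2\le t\le T-m$, (3) gives
$$\Delta X_{it}=\bar w_{it}-(1-\eta f_{i,t-1})\bar w_{i,t-1}.$$
Hence $\sum_{t=m+1}^{T-m}(v^\top\bar w_{it})^2\ge\frac14\sum_{t=m+2}^{T-m}(v^\top\Delta X_{it})^2$, and (A1) gives the bound for $L_n$.

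Put $a_t=v^\top\bar g_{it}$. For $m<t\le T-m$,
$$f_{it}(v^\top\bar w_{it})(v^\top X_{it})=f_{it}(v^\top\bar w_{it})^2+\frac{a_t^2-a_{t-1}^2-(a_t-a_{t-1})^2}{2\eta}.$$
Since $a_m=0$ and $|a_t-a_{t-1}|\le C\eta$, the fractions sum to at least $-C\eta T$. The last $m$ periods contribute $O(1/\eta)$, because $\bar w_{it}$ decays geometrically there. Therefore
$$v^\top\Gamma_nv\ge c-C\{\eta+(\eta T)^{-1}\},$$
and the term in braces tends to zero. ∎

### A.2 Proofs of Theorem 1 and Lemma 1

**Proof of Theorem 1.** The statement about $\Sigma_n$ follows from Lemma 5. Define
$$S_i=\sum_{t>m}\bar w_{it}\psi^0_{it},\qquad J_i=\sum_{t>m}f_{it}\bar w_{it}X_{it}^\top,\qquad D_i(b)=\Psi_i(b)-S_i-J_i(b-\beta_0).$$
Let $S,J,D$ be their sums over $i$ divided by $nT$.

The pairs $(S_i,J_i)$ do not involve the preliminary estimates, so they are independent across $i$. Each $S_i$ is a martingale with bounded increments, and $|J_i|\le CT$. Hence
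$$S=O_P((nT)^{-1/2}),\qquad J=\Gamma_n+O_P(n^{-1/2}).$$

*The remainder.* Fix $b\in\mathbb B$ and evaluate $w_{it},\psi_{it}$ at $(z_i,b)$. Then $w_{it}$ is $\mathcal F_{t-1}$-measurable, and $\psi_{it}=\phi(X_{it}^\top(b-\beta_0))$. With $\mu_{it}=\mathbb E_{t-1}\psi_{it}$,
$$\begin{aligned}D_i(b)={}&\sum_{t>m}\big\{(w_{it}-\bar w_{it})(\psi_{it}-\mu_{it})+\bar w_{it}(\psi_{it}-\psi_{it}^0-\mu_{it})\big\}\\&+\sum_{t>m}\big\{(w_{it}-\bar w_{it})\mu_{it}+\bar w_{it}(\mu_{it}-f_{it}X_{it}^\top(b-\beta_0))\big\}\\&+R_{iT}(0,b)-R_{iT}(z_i,b).\end{aligned}$$
We bound the three lines in the norm $|\cdot|_*$, using Lemmas 2 and 4.

- The summands in the first line are martingale differences, orthogonal across $(i,t)$, each of norm at most $C\varepsilon$.
- The summands in the second line have norm at most $C\varepsilon r$. At $b=\beta_0$ they have norm at most $C\omega^{-s-1}$.
- The last line has norm at most $CT^{-s}\le CT\omega^{-s-1}$.

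Together with (5), this gives
$$|D(\beta_0)|_*\le C\{\varepsilon(nT)^{-1/2}+\omega^{-s-1}\},\qquad |D_i(\beta_0)|_*\le C\{\varepsilon\sqrt T+T\omega^{-s-1}\},\tag{7}$$
and $|D_i(b)|_*\le CT\varepsilon r$ for every $b\in\mathbb B$.

The function $D_i$ is holomorphic. The interior gradient estimate bounds $H_i=\sup_{|b-\beta_0|\le4\delta}|\nabla D_i(b)|$ by $C/\delta$ times the average of $|D_i|$ over $\mathbb B$. Consequently,
$$|H_i|_*\le CT\varepsilon,\qquad \sup_{|b-\beta_0|\le4\delta}|\nabla D(b)|=O_P(\varepsilon).\tag{8}$$

*The root.* On the real ball $|b-\beta_0|\le4\delta$, consider the map
$$b\mapsto b-J^{-1}\Psi(b)=\beta_0-J^{-1}\{S+D(b)\}.$$
By (8), its Lipschitz constant is $O_P(\varepsilon)$. By (7), it moves $\beta_0$ by $O_P((nT)^{-1/2}+\omega^{-s-1})=o_P(\delta)$. With probability tending to one, $\Psi$ therefore has exactly one zero in this ball, and that zero is within $\delta$ of $\beta_0$.

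On $\mathcal E$, the search region in Step 3 lies in this ball and contains that zero. The zero is thus $\widehat\beta$, and
$$\widehat\beta-\beta_0=-J^{-1}\{S+D(\beta_0)\}+O_P(\varepsilon)|\widehat\beta-\beta_0|.$$
This and (7) prove (4).

*Normality and covariance.* We have $\operatorname{Var}(\sqrt{nT}S)=\tau(1-\tau)L_n$. Burkholder's inequality gives $\mathbb E|S_i|^4\le CT^2$, so Lyapunov's theorem yields the normal limit. The same moment bound gives
$$(nT)^{-1}\sum_iS_iS_i^\top=\tau(1-\tau)L_n+o_P(1).$$
Moreover, $|\Psi_i(\widehat\beta)-S_i|\le|D_i(\beta_0)|+(CT+H_i)|\widehat\beta-\beta_0|$. By (7) and (8),
$$\frac1{nT}\sum_i|\Psi_i(\widehat\beta)-S_i|^2=O_P(\varepsilon^2+T\omega^{-2s-2}+n^{-1})=o_P(1).$$
Since $\widehat\Gamma=J+O_P(\varepsilon)$, the estimator $\widehat\Sigma$ is consistent. ∎

**Proof of Lemma 1.** Put $\xi_t=f_{it}(X_{it}-g_i)$ and $\Pi_{j,t}=\prod_{l=j+1}^t(1-\eta f_{il})$. For $m<t\le T-m$,
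$$\bar g_{it}-g_i=-\Pi_{m,t}g_i+\eta\sum_{j=m+1}^t\Pi_{j,t}\xi_j .$$
Split the sum into blocks of fixed length $\ell$. Within a block, $\Pi_{j,t}$ varies by a factor $1+O(\eta\ell)$, and it is bounded by $(1-\eta f_{\min})^{t-j}$. Hence
$$\mathbb E|\bar g_{it}-g_i|\le M(1-\eta f_{\min})^{t-m}+C(\epsilon_\ell+\eta\ell).$$
Average over $i$ and $t$, let $T\to\infty$, and then let $\ell\to\infty$. Since $m=o(T)$, we may replace $\bar w_{it}$ by $X_{it}-g_i$ in $\Gamma_n$ and $L_n$ with error $o(1)$. ∎

### A.3 Proofs of Theorems 2 and 3

Put $I=[-1/2,1/2]$ and $h=\{5(s+4)T\log T\}^{-1/2}$. For $\gamma\in[-1,1]^t$ with $t\le T$, define
$$W_\gamma(a)=e^{-8Ta^2}\prod_{j\le t}(1+\gamma_ja),\qquad Z_\gamma=\int_IW_\gamma,\qquad \mu(\gamma)=Z_\gamma^{-1}\int_IaW_\gamma(a)\,da.$$

**Lemma 6.** *For every translate $\Lambda$ of $2h\mathbb Z$ and $l\in\{0,1\}$,*
$$\Big|2h\sum_{a\in\Lambda\cap I}a^lW_\gamma(a)-\int_Ia^lW_\gamma(a)\,da\Big|\le CT^{-s-4}Z_\gamma .$$
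*Moreover, $|\mu(\gamma)-\mu(\gamma')|\le(4T)^{-1}\sum_j|\gamma_j-\gamma_j'|$.*

*Proof.* Let $|v|\le1/8$. For $a\in I$ we have $|1+\gamma_j(a+\mathrm iv)|\le(1+\gamma_ja)e^{2v^2}$, so
$$|W_\gamma(a+\mathrm iv)|\le W_\gamma(a)e^{10Tv^2}.$$
For $a\notin I$, the bound $|1+\gamma_j(a+\mathrm iv)|\le e^{|a|+|v|}$ gives $|W_\gamma(a+\mathrm iv)|\le e^{-5Ta^2}$. Integrating over $|a|\le1/T$ shows that $Z_\gamma\ge c/T$. Extending the sum and the integral to the whole line therefore changes them by at most $Ce^{-T}Z_\gamma$.

Shifting the contour by $v>0$ in the appropriate direction bounds the Fourier transform of $a^lW_\gamma(a)$ at frequency $\xi$ by $Ce^{-|\xi|v+10Tv^2}Z_\gamma$. Take $v=\pi/(20Th)$ and apply Poisson summation, with frequencies $\pi j/h$. The nonzero frequencies contribute at most
$$Ce^{-\pi^2/(40Th^2)}Z_\gamma\le CT^{-s-4}Z_\gamma.$$

For the second claim, $\partial\mu/\partial\gamma_j$ is the covariance of $a$ and $a/(1+\gamma_ja)$ under the density $W_\gamma/Z_\gamma$ on $I$. The latter function is $4$-Lipschitz on $I$, so the covariance is at most $4\operatorname{Var}(a)$ in absolute value. Since $-(\log W_\gamma)''\ge16T$ on $I$, the variance inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}(a)\le1/(16T)$. ∎

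**Proof of Theorem 2.** For the upper bound, apply Theorem 1 to $n=\lfloor T^{s+1}\rfloor$ independent draws from $P$, with $m=\lfloor T/4\rfloor$ and $\lambda=\lambda_0$. By uniformity, there is a constant $C$ such that $\widehat\beta$ lies within $C\kappa_T$ of any given point of $\mathcal B_T(P)$ with probability greater than $1/2$. The law of $\widehat\beta$ depends only on $P$. Any two points of $\mathcal B_T(P)$ are therefore within $2C\kappa_T$ of each other.

For the lower bound, we construct two models with the same observable law.

*Step 1: a linear family.* Choose a smooth, compactly supported density $q$ with $\int_{-\infty}^0q=\tau$ and $q=c_*$ on $[-1,1]$, where $c_*>0$ is small. Choose a smooth function $e$ that vanishes on $[-1,1]$ and satisfies $|e|\le1/2$ and
$$-\int_{-\infty}^{-1}qe=\int_1^\infty qe=c_*.$$
For $|a|\le1$, the density $q_a=q(1+ae)$ has distribution function $\tau+c_*(y-a)$ on $[-1,1]$.

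*Step 2: the first model.* Draw $\alpha$ from $h\mathbb Z\cap I$ with probabilities proportional to $e^{-8Ta^2}$. Given $\alpha$, let $V_1,\dots,V_T$ be i.i.d. with density $q_\alpha$. Let $\mu_t$ be the posterior mean of $\alpha$ given $V_1,\dots,V_{t-1}$, regarded as a function of that history. By linearity, the density of $V_t$ given the history alone is $q_{\mu_t}$.

*Step 3: the second model.* Put $\Lambda^\pm=(2h\mathbb Z\pm h/2)\cap I$, and draw $\alpha$ from $\Lambda^+\cup\Lambda^-$ with probabilities proportional to $e^{-8Ta^2}$. Take a smooth cutoff $\chi_0$ that is supported in $[-1,1]$ and equals one on $I$, and let
$$\varphi_\pm(y)=\chi_0(y)\{1\pm\sin(\pi y/h)\}/2.$$
Then $\varphi_\pm=1$ on $\Lambda^\pm$ and $\varphi_\pm=0$ on $\Lambda^\mp$.

We define the model recursively in $t$. Let $\nu_t$ and $\pi_t^\pm$ be its posterior mean of $\alpha$ and its posterior probability of $\Lambda^\pm$, given $V_1,\dots,V_{t-1}$. Put $\theta_t=\mu_t-\nu_t$. Given this history and $\alpha=a\in\Lambda^\pm$, let $V_t$ have density
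$$q_{a+\theta_t}(y)+c_*\theta_t\Big\{\varphi_\pm'(y)-\frac{\pi_t^\mp}{\pi_t^\pm}\varphi_\mp'(y)\Big\}.\tag{9}$$
Step 4 verifies that this is a density.

Its distribution function at $y=a$ equals $\tau-c_*\theta_t+c_*\theta_t=\tau$, so its $\tau$-quantile is $\alpha$. Averaging (9) over the posterior cancels the terms in braces and leaves $q_{\nu_t+\theta_t}=q_{\mu_t}$. Hence $(V_1,\dots,V_T)$ has exactly the same law in the two models.

*Step 4: the correction stays small.* We prove by induction that, on every history,
$$|\theta_t|\le2C_1T^{-s-4},\qquad \tfrac12\le\pi_t^+/\pi_t^-\le2,\tag{10}$$
for a constant $C_1$ determined by Lemma 6.

Suppose that (10) holds before time $t$. For $j<t$, put $\gamma_j=e(V_j)$ and $\gamma_j'=\gamma_j/(1+\theta_j\gamma_j)$. Then $|\gamma_j'|\le1$ and $|\gamma_j-\gamma_j'|\le|\theta_j|$.

In the first model, the posterior is proportional to $W_\gamma$ on $h\mathbb Z\cap I$. In the second, an observation with $|V_j|>1$ contributes a likelihood factor proportional to $1+\gamma_j'a$. An observation with $|V_j|\le1$ has $\gamma_j'=0$ and contributes a factor $c_*\{1+O(|\theta_j|/h)\}$, which depends on $a$ only through its class $\Lambda^\pm$. Within each class, the posterior is therefore proportional to $W_{\gamma'}$.

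By Lemma 6, $\mu_t$ is within $CT^{-s-4}$ of $\mu(\gamma)$, and $\nu_t$ is within $CT^{-s-4}$ of $\mu(\gamma')$. It follows that
$$|\theta_t|\le C_1T^{-s-4}+\frac1{4T}\sum_{j<t}|\theta_j|\le2C_1T^{-s-4}.$$
The same lemma gives $\pi_t^+/\pi_t^-=1+O(T^{-s-3}/h)$, which closes the induction.

The second term in (9) integrates to zero and is supported where $q_{a+\theta_t}=c_*$. Its Hölder norm of order $s$ is $O(T^{-s-4}h^{-s-1})=o(1)$. Thus (9) is a density in a fixed Hölder ball.

*Step 5: the slopes.* In both models, let the coordinates $X_{t,1},\dots,X_{t,p}$ be i.i.d. Bernoulli$(1/2)$ variables, independent across $t$ and of everything else. Set
$$Y_t=V_t+d\,X_{t,1}\sin^2(\pi V_t/h),\qquad d=c\,h^{s+1}.$$
The observables have the same law $P$ in the two models.

The map $v\mapsto v+d\sin^2(\pi v/h)$ has derivative $1+o(1)$, and that derivative is bounded in the Hölder norm of order $s$. The same holds for its inverse. By change of variables, (A2) and (A3) hold with constants depending only on $(s,\tau)$. Condition (A1) holds by (C).

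Given $\alpha$, the past and $X_t$, the $\tau$-quantile of $Y_t$ is $\alpha+dX_{t,1}\sin^2(\pi\alpha/h)$. This equals $\alpha$ in the first model and $\alpha+dX_{t,1}$ in the second. Hence $\mathcal B_T(P)$ contains $0$ and $(d,0,\dots,0)^\top$, and $d\ge c\kappa_T$. ∎

**Proof of Theorem 3.** (i) For $n\le T^{s+1}$, this is (4). For larger $n$, Hoeffding's inequality and a union bound over $t$ show that the random subsample satisfies (A1) with $c_X/2$, with probability tending to one. Apply (4) conditionally on the subsample, and note that $T^{-(s+2)/2}=o(\kappa_T)$.

(ii) Independent copies of the two models above give the same law to the entire sample. In one of them, $\check\beta$ must therefore err by at least $d/2$ with probability at least $1/2$.

For the other term, use the same regressors, zero effects and i.i.d. normal errors with unit variance and $\tau$-quantile zero. We choose $f_*,f^*$ so that (C) admits this model as well. Let the first slope be either $0$ or $(nT)^{-1/2}/2$. The Kullback–Leibler divergence is $1/16$. By Pinsker's inequality, an error of at least $(nT)^{-1/2}/4$ has probability above $1/3$ in one of the two cases. Taking the larger of the two separations proves (ii).

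(iii) Sufficiency follows from Theorem 1. Conversely, suppose that the growth condition fails. Along a subsequence, $\sqrt{nT}\,d\to d_*\in(0,\infty]$. The first coordinate of $\sqrt{nT}\check\beta$ has the same law in the two models of Theorem 2. Along a further subsequence, both this law and its translate by $-\sqrt{nT}\,d$ would have to converge to centered normal laws, which is impossible. ∎

### A.4 Proof of Proposition 1

Consider one individual. For $x\in\{0,1\}$, put
$$N_x(u)=\sum_{t:X_t=x}\big(\mathbf 1\{U_t\le u/\sqrt T\}-\tfrac12\big).$$
The change in the check loss at fitted values $(a_0,a_1)/\sqrt T$ is
$$G(a_0,a_1)=T^{-1/2}\sum_x\int_0^{a_x}N_x(u)\,du.$$
Write $\phi_0=(2\pi)^{-1/2}$, $Z_x=T^{-1/2}N_x(0)$ and $\xi=T^{-1/2}\sum_{t\le T/2}(\mathbf 1\{V_t\le0\}-\frac12)$. A calculation of conditional means and variances gives
$$G(a_0,a_1)=\sum_x\big(Z_xa_x+\tfrac12H_xa_x^2\big)+o_P(1),\qquad H_0=\frac{\phi_0}2,\quad H_1=\frac{\phi_0}2-\frac{\phi_0}8\mathbf 1\{\xi>0\}.$$

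Let $\ell(v)=\min_aG(a,a+v)$. By the convexity lemma (Hjort and Pollard, 1993), we may minimize the quadratic approximation in place of $G$. Thus
$$\ell(v)-\ell(0)=v\{Z_1-g(Z_0+Z_1)\}+\tfrac12H_0g\,v^2+o_P(1),$$
where
$$g=\frac{H_1}{H_0+H_1}=\frac12-\frac{\mathbf 1\{\xi>0\}}{14}.$$

At the minimizing $a$, a subgradient of $\ell$ has the form $T^{-1/2}s_1$, where $s_1$ is within one of both $N_1(a+v)$ and $-N_0(a)$. The functions $N_x$ are nondecreasing. Considering $a\ge0$ and $a<0$ separately gives
$$|s_1|\le1+|N_0(0)|+|N_1(v)|.$$
The right side has second moment $O(T)$. By convexity, $\ell(v)-\ell(0)$ is therefore bounded in $L^2$, and its expectation converges to that of its limit in distribution.

In the limit $\xi\sim\mathcal N(0,1/8)$, and $Z_0+Z_1-\xi$ is centered and independent of $\xi$. The average of $\ell(v)-\ell(0)$ over individuals consequently converges in probability to
$$\frac{\phi_0}{14\sqrt8}\,v+\frac12\cdot\frac{13\phi_0}{56}\,v^2 .$$
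This function is minimized at $v=-\sqrt2/13$. A second application of the convexity lemma gives the limit of $\sqrt T\widehat\beta_{FE}$.

In each half-panel, the corresponding curvatures are independent of the corresponding scores. The expected linear term then vanishes, and the same argument gives $\sqrt T\widehat\beta^{(j)}\to0$ in probability. The limit of $\sqrt T\widehat\beta_J$ follows. ∎
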